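# Normalization-induced collapse in non-contrastive SSL

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning (SSL) with a closed-form linear predictor is thought to avoid collapse because its loss implicitly regularizes the variance of the representations. For the cosine loss, this conclusion was derived with the neural tangent kernel equal to the identity. We ask whether it survives for other kernels and prove that it does not. Take almost any finite dataset that spans the input space, and increasingly separate the scales of its features. Then gradient flow on the cosine loss drives a randomly initialized linear encoder to rank one, with probability tending to one. This holds in every dimension, for both DirectPred and IsoLoss, and needs no weight decay. It persists with small augmentations and with a moving-average target network. The Euclidean loss cannot collapse in this way on the same data. Moreover, every non-white input correlation matrix admits a dataset on which an open set of initializations collapses. We trace the failure to a mismatch in how the predictor and the cosine gradient weight the samples, and show that normalizing the representations inside the predictor removes it.

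## 1 Introduction

Non-contrastive SSL trains a network to produce matching representations for two augmented views of an input, without using negative samples. BYOL [1] and SimSiam [2] avoid the trivial solution by placing a predictor on one branch and a stop-gradient on the other. Tian et al. [3] found that a linear predictor can be set directly to a power of the representation correlation matrix. This method, DirectPred, has become a standard object of theoretical study [4, 5].

Halvagal, Laborieux and Zenke [6] analyzed DirectPred under the Euclidean and cosine losses. They concluded that both implicitly regularize the variance, and that under the cosine loss a dominant eigenmode makes the weaker modes grow. They also introduced IsoLoss, which evens out the convergence rates of the modes. Their calculations assume i.i.d. Gaussian inputs and replace the neural tangent kernel (NTK) by the identity. They argue that conclusions about collapse carry over to other kernels because the NTK is positive semidefinite. Bao [7] later found that normalization also protects against collapse with a trained predictor, again for isotropic Gaussian inputs.

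Collapsed attractors are known to arise from other sources. These include weight decay [3, 4], ridge regularization [8], and a predictor that is too large or misaligned [9]. Normalization can also change which modes survive at the minima of symmetric SSL objectives [10]. None of these results decides whether the kernel alone can defeat implicit variance regularization.

Here we show that it can, and that this separates the cosine loss from the Euclidean loss. The paper makes three contributions:

- We identify the matrix that governs the weak modes near a rank-one encoder. It contains a term that is absent for white inputs and can reverse variance regularization.
- We prove that the reversal is typical when the input scales are well separated. For generic data, the cosine loss and its IsoLoss collapse to rank one from all but a vanishing fraction of initializations.
- We show that every non-white input correlation matrix permits this collapse. Whitening the inputs, normalizing inside the predictor, or using the Euclidean loss each rules it out.

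## 2 Eigenspace analysis beyond the identity kernel

We first expand the learning dynamics around a dominant eigenmode and obtain a local criterion for collapse. We then use the same expansion to follow entire trajectories from random initializations. Finally, we determine which ingredients the collapse depends on. All proofs are in Appendix A.

### 2.1 Background and problem setup

We consider a linear Siamese network with weights $W\in\mathbb R^{M\times N}$, where $M,N\ge2$. The views $x,x'$ are i.i.d. given the underlying sample, and their representations are $z=Wx$ and $z'=Wx'$. "Without augmentation" means $x'=x$. We assume that $\Sigma=\mathbb E[xx^\top]$ is finite and positive definite, and call it *white* if it is a multiple of $I$. Norms are Euclidean or Frobenius, and $W_j$ is the $j$-th column of $W$.

**DirectPred and IsoLoss.** Let $C=W\Sigma W^\top$ have eigenvalues $s_1\ge s_2\ge\cdots$. For a fixed $\alpha>0$, the predictor is $P=C^\alpha$, with eigenvalues $\lambda_m=s_m^\alpha$. Neither $P$ nor $z'$ is differentiated. Gradient flow on the four losses of [6] takes the form $\dot W=\mathbb E[Fx^\top]$, where

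$$
F^{\rm euc}=P^\beta(z'-Pz),\qquad
F^{\cos}=\frac{P^\beta}{\|Pz\|\,\|z'\|}\left(z'-\frac{(Pz)^\top z'}{\|Pz\|^2}\,Pz\right). \tag{1}
$$

The value $\beta=1$ gives the standard losses $\mathcal L^{\rm euc}$ and $\mathcal L^{\cos}$. The value $\beta=0$ gives the IsoLosses $\mathcal L^{\rm euc}_{\rm iso}$ and $\mathcal L^{\cos}_{\rm iso}$. Unless stated otherwise, $F=F^{\cos}$ and results hold for both values of $\beta$. They apply to every solution of the flow, so we do not need uniqueness.

**Neural tangent kernel.** The representation of an input $x_0$ moves with velocity $\mathbb E[(x_0^\top x)F]$, so the NTK is $(x_0^\top x)I$. Every constant scalar kernel on a finite dataset arises in this way from a suitable choice of features.

**Collapse and regular directions.** A solution *collapses onto* a unit vector $w$ if $W^\top W$ converges to a positive multiple of $ww^\top$. In that case $s_1$ has a positive limit and all other eigenvalues tend to zero. Throughout, "collapse" means this convergence to rank one.

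We call $w$ *regular* if, almost surely, $(w^\top x)(w^\top x')>0$ and $\|x\|/|w^\top x|$ is bounded by a constant. For a finite set of nonzero inputs without augmentation, almost every direction is regular. For nonzero views with nonnegative entries, such as pixel intensities, every direction with positive entries is regular.

### 2.2 Implicit variance regularization can run in reverse

Choose orthonormal input coordinates in which a regular direction is $e_1$. Write $x=x_1\tilde x$ with $\tilde x=(1,\xi)$, and call $\xi\in\mathbb R^{N-1}$ the *slope* of $x$. Define $\xi'$ likewise, and set

$$
m=\mathbb E[\xi],\qquad c=\frac{\mathbb E[x_1^2\,\xi]}{\mathbb E[x_1^2]},\qquad f=c-m,\qquad A=\mathbb E[\xi\xi'^\top]-mm^\top .
$$

The matrix $A$ is the covariance of the conditional mean of $\xi$ given the sample, so it is positive semidefinite. Our results depend on the $N\times(N-1)$ matrix

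$$
T=\mathbb E\big[\tilde x\,(\xi'-c)^\top\big]=\begin{pmatrix}-f^\top\\ A-mf^\top\end{pmatrix}. \tag{2}
$$

Deleting the first row of $T$ gives $B=A-mf^\top$. Deleting its last row gives another square matrix, which we call $K$.

For an encoder $Y$ and an $N\times N$ matrix $L$, let $J_Y(L)=\mathbb E[F^\top YLx]$, where $F$ is computed from $Y$. For symmetric $L$, this is the rate of change of $\frac12\operatorname{tr}(YLY^\top)$ under the flow. Let $R=[-c,\ I]\in\mathbb R^{(N-1)\times N}$.

**Lemma 1** (Cosine dynamics near a dominant mode). *Let $e_1$ be regular. There are $\delta_0,\kappa_0>0$ with the following property. Let $Y=[b,\ U]$ have first column $b\neq 0$, and suppose that $\delta=\|U\|/\|b\|\le\delta_0$. Then there is a positive semidefinite matrix $S$, continuous in $Y$, whose trace $\mathcal E$ satisfies*

$$
\mathcal E\ge\kappa_0\,\lambda_1^{\beta-1}(s_2/s_1)^{1+\alpha\beta}, \tag{3}
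$$

*and such that, for every $L$,*

$$
J_Y(L)=\operatorname{tr}(SRLT)+O\Big(\big(\omega\|L\|+\beta\|L^\top e_1\|\big)\,\mathcal E\Big),\qquad \omega=\delta+\delta^{2\alpha}. \tag{4}
$$

*All constants depend only on $\alpha$ and the law of the views.*

The error in Eq. (4) is proportional to $\mathcal E$. It therefore stays under control however small or unevenly sized the weak eigenvalues become.

**Theorem 1** (Local criterion for collapse). *Let $e_1$ be regular, and write $W=[b,\ U]$.*

*(a) If all eigenvalues of $B$ have negative real part, then every solution with $\|U(0)\|/\|b(0)\|$ sufficiently small collapses.*

*(b) If all eigenvalues of $B$ have positive real part, then no solution whose rank is always at least two collapses onto $e_1$.*

The term $A$ in $B$ is the expansive effect described in [6]. The term $-mf^\top$ compares two ways of averaging. The predictor locates its leading eigenvector by weighting samples by their squared norm, which produces $c$. In the weight update, the inverse norm in the cosine gradient [11] cancels the norm of the input. All samples then count equally, which produces $m$.

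Although $mf^\top$ has rank one, it is not symmetric. Like a single feedback loop in a control system, it can move all eigenvalues of $A$ into the left half-plane.

### 2.3 Collapse is typical when the input scales are separated

We now fix a distribution of views and train on the rescaled views $Dx,Dx'$, where $D=\operatorname{diag}(d_1,\dots,d_N)$ is positive. The quantities $A$, $f$ and $K$ refer to the distribution before rescaling. The following theorem is our main result.

**Theorem 2** (Collapse from random initialization). *Suppose that $e_1$ is regular and all leading principal minors of $K$ are nonzero. There are $\varepsilon_0,\kappa>0$, depending only on $\alpha$ and the law of the views, with the following property. Let $\varepsilon\le\varepsilon_0$ and $d_{j+1}\le\varepsilon d_j$ for all $j$. Under either cosine loss, every solution with*

$$
\|W_1(0)\|^2\ge\kappa\varepsilon\,\|W(0)\|^2>0
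$$

*collapses. Moreover, at all times,*

$$
\sum_j\Big|\,\|W_j(t)\|^2-\|W_j(0)\|^2\Big|\le\kappa\varepsilon\,\|W(0)\|^2 . \tag{5}
$$

*In particular, for fixed $M$, weights with i.i.d. centered Gaussian entries collapse with probability $1-O(\varepsilon^{M/2})$.*

The hypothesis on $K$ imposes no sign condition, and Section 3 shows that almost every finite dataset with at least $N$ points satisfies it. Rescaling makes the initial representations anisotropic, but the initial weights may be perfectly conditioned. Training then makes their columns exactly parallel in the limit while barely changing their lengths.

A single large feature can already be enough.

**Theorem 3** (Collapse from one large feature). *Suppose that $e_1$ is regular and $f,Af,\dots,A^{N-2}f$ span $\mathbb R^{N-1}$. Let $D=\operatorname{diag}(1/\varepsilon,1,\dots,1)$ and $W=[b,\ U]$. There is $a>0$ such that, for all sufficiently small $\varepsilon$, every solution with $\|U(0)\|/\|b(0)\|\le a$ collapses. For $\mathcal L^{\cos}_{\rm iso}$ this holds for every $a>0$, so the probability of collapse from Gaussian weights tends to one.*

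The usual stabilizers do not remove the effect. The cosine vector fields are homogeneous in $W$, so weight decay only changes the speed at which $W/\|W\|$ follows its path. An exponential moving average (EMA) target network with a fixed rate does not prevent collapse either.

**Proposition 1** (Collapse with an EMA target). *Let the views be as in Theorem 2. Fix $\gamma>0$ and an initialization with $W_1(0)\ne0$. Compute the targets from weights $\bar W$ with $\dot{\bar W}=\gamma(W-\bar W)$ and $\bar W(0)=W(0)$. If $d_N\ge1$, $d_{j+1}\le\varepsilon d_j$ for all $j$, and $\varepsilon$ is sufficiently small, then both cosine losses collapse.*

### 2.4 Arbitrarily weak anisotropy permits collapse

The analysis in [6] treats a regime with one dominant eigenvalue and a regime with nearly equal eigenvalues. Its conclusion in either regime can fail when $\Sigma$ is arbitrarily close to white.

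**Theorem 4** (Every non-white correlation matrix). *Let $\Sigma$ be positive definite and not white. Each of the following holds for some finitely supported input law with correlation matrix $\Sigma$, without augmentation.*

*(a) A nonempty open set of initializations collapses.*

*(b) If $M\ge N$, the initializations for which $s_N/s_1\to1$ form a Lebesgue null set.*

### 2.5 Three modifications remove the collapse

Whitening sets $c=0$. Building the predictor from normalized representations replaces $c$ by $m$. The normalized correlation matrix is already used by Tao et al. [5], and our analysis gives a dynamical reason to prefer it.

**Theorem 5** (Preventing rank-one collapse). *Consider a solution whose rank is always at least two.*

*(a) If $\Sigma$ is white, it cannot collapse under either cosine loss onto a regular direction for which $A\succ0$.*

*(b) The same holds for every $\Sigma$ if the predictor is $P=\big(\mathbb E[zz^\top/\|z\|^2]\big)^\alpha$.*

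*(c) If $\mathbb E[x'x^\top]\succ0$, it cannot collapse under either Euclidean loss onto any direction.*

Both positivity conditions are automatic without augmentation. The condition in (c) is also unaffected by $D$, so the Euclidean losses withstand the rescaling in Theorem 2. Table 1 collects these results.

**Table 1.** Dynamics near rank-one encoders, for the standard losses and their IsoLosses.

| Setting | Matrix governing weak modes | Rank-one collapse |
|---|---|---|
| Cosine | $A-mf^\top$ | Possible for every non-white $\Sigma$, typical for separated scales |
| Cosine, white inputs | $A+mm^\top$ | Excluded at regular directions with $A\succ0$ |
| Cosine, normalized predictor | $A$ | Excluded at regular directions with $A\succ0$ |
| Euclidean | See Appendix A.7 | Excluded if $\mathbb E[x'x^\top]\succ0$ |

## 3 Worked examples

We verify the hypotheses in three examples without augmentation. In each case they persist, by continuity, under sufficiently small bounded augmentations.

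### 3.1 Two samples suffice to reverse variance regularization

Let the inputs be $(1,1)$ and $(2,4)$, with equal probability. The slopes are $1$ and $2$, so $m=3/2$, $c=9/5$, $A=1/4$ and $B=-1/5$. Theorem 1(a) applies.

To see the reversal directly, let $W$ have rows $(1,0)$ and $(-9h,5h)$, with $h$ small. The representations are $(1,-4h)$ and $(2,2h)$, and $C$ is diagonal. Put $\ell=\lambda_2/\lambda_1$. Under $\mathcal L^{\cos}$, the second components of $F$ are $-4h\ell$ and $h\ell/2$ to leading order. Both point away from the dominant axis, as [6] predicts.

However, the second row of $W$ moves with velocity $-h\ell\,(3/2,\,1)$ to leading order, while the first moves at speed $O(h^2\ell)$. Hence

$$
\frac{d}{dt}\log|\det W|=-\frac{\ell}{5}\,(1+o(1)).
$$

A positive definite kernel has turned two expanding representational gradients into a contraction.

### 3.2 Almost every finite dataset satisfies the hypotheses

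Apply Gram–Schmidt in $L^2$ to $1,\xi_1,\dots,\xi_{N-1}$, obtaining $1,\varphi_1,\dots,\varphi_{N-1}$. The combinations of $\xi_1-c_1,\dots,\xi_j-c_j$ are exactly the elements of $\operatorname{span}(1,\xi_1,\dots,\xi_j)$ that are orthogonal to $x_1^2$. The $j$-th leading minor of $K$ vanishes exactly when a nonzero such element is orthogonal to $1,\xi_1,\dots,\xi_{j-1}$. The condition in Theorem 2 is therefore

$$
\mathbb E[x_1^2\,\varphi_j]\ne0\qquad(j=1,\dots,N-1). \tag{6}
$$

For a dataset of $n\ge N$ points with fixed, affinely spanning slopes, each expression in Eq. (6) is a nonzero linear function of the $n$ values of $x_1^2$. Thus Eq. (6) holds for Lebesgue-almost every dataset.

For Theorem 3, note that $\det[f,Af,\dots,A^{N-2}f]$ is a rational function of the data. Choose slopes for which $A$ has distinct positive eigenvalues. As the values of $x_1$ vary, $f$ fills an open set, so it can have a nonzero component along every eigenvector of $A$. The determinant is then nonzero, and hence it is nonzero almost everywhere.

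In particular, both theorems apply almost surely to a Gaussian sample of size $n\ge N$. The required separation of scales depends on the sample.

### 3.3 A change of units can cause collapse

Let $y$ be uniform on $[1,2]$, and use the polynomial features $x=(y^{N-1},\dots,y,1)$. Replacing $y$ by $y/\varepsilon$ is exactly the rescaling in Theorem 2.

Here $\xi_j=\xi_1^j$, so $\varphi_j$ is an orthogonal polynomial in $\xi_1$ with $j$ simple zeros in $(1/2,1)$. Also, $x_1^2=g(\xi_1)$ with $g(v)=v^{-2(N-1)}$. Subtract from $g$ its interpolating polynomial at these zeros, which has degree less than $j$. The interpolation remainder formula gives

$$
\mathbb E[x_1^2\varphi_j]=\mathbb E\big[\varphi_j^2\,g^{(j)}(\eta)/j!\big]
$$

for some $\eta=\eta(\xi_1)\in[1/2,1]$. This is nonzero because $g^{(j)}$ has a strict constant sign. Theorem 2 therefore applies for every degree.

## 4 Discussion

We asked whether the implicit variance regularization of the cosine loss is independent of the kernel, and found that it is not. The results leave the i.i.d. Gaussian setting of [6] untouched, but they show that positive semidefiniteness of the NTK cannot extend its conclusions. To our knowledge, they are the first to prove collapse of DirectPred or IsoLoss under unregularized gradient flow from typical initializations.

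The two losses differ in their rank-one equilibria. Under the Euclidean loss, these must be generalized eigenvectors of the two view correlation matrices. Under the cosine loss, every regular rank-one encoder is an equilibrium. The weights can drift along this family, which changes the feedback term $mf^\top$. This is why Theorems 2 and 3 need no sign condition.

The analysis has limitations. It concerns gradient flow for linear encoders with the exact predictor $C^\alpha$. We have not estimated $\varepsilon_0$ and expect it to deteriorate rapidly with $N$, so we do not claim to explain failed runs of deep networks. With one large feature and the standard cosine loss, we obtain only a fixed cone of initializations. Theorem 5 does not address limits of intermediate rank, or collapse under the cosine loss onto irregular directions.

Within this setting, the cause of collapse is a mismatch between the sample weights used by the predictor and by the loss. Computing the predictor from normalized representations makes them agree.

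## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $r=x_1$ and $r'=x_1'$. We have $C=\Sigma_{11}bb^\top+O(\delta\|b\|^2)$. For small $\delta$, the leading eigenvalue is therefore simple, with unit eigenvector $u=b/\|b\|+O(\delta)$. Restricting $C$ to $b^\perp$ gives $s_2/s_1=O(\delta^2)$. Define

$$
\Pi=I-uu^\top,\quad \rho=u^\top b,\quad q=U^\top u/\rho,\quad V=\Pi U/\rho,\quad P=\lambda_1(uu^\top+\Lambda).
$$

Then $q,V=O(\delta)$ and $\rho^2\asymp s_1$. Also $\Lambda u=0$ and $0\preceq\Lambda\preceq\ell I$, where $\ell=\lambda_2/\lambda_1=O(\delta^{2\alpha})$. We use the conventions $\Lambda^0=\Pi$ and $\ell^0=1$.

**Representations in the eigenspace.** Put $h=1+q^\top\xi=1+O(\delta)$. Then $u^\top z=\rho rh$ and $\Pi z=r(\Pi b+\rho V\xi)$. The eigenvector equation $\Pi Cu=0$ becomes

$$
\Pi b=-\rho V\tilde c,\qquad \tilde c=\frac{\mathbb E[r^2h\,\xi]}{\mathbb E[r^2h]}=c+O(\delta). \tag{7}
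$$

With $\tilde R=[-\tilde c,\ I]$ and $\zeta=V(\xi-\tilde c)/h$, it follows that

$$
Y=\rho\big(u\,(1,q^\top)+V\tilde R\big),\qquad z=\rho rh\,(u+\zeta). \tag{8}
$$

Define $h'$ and $\zeta'$ in the same way for the second view. Let $n=\|u+\Lambda\zeta\|$, $n'=\|u+\zeta'\|$ and $\vartheta=(1+\zeta^\top\Lambda\zeta')/n^2$. Each of these three numbers is $1+O(\delta^2)$. Since $rr'>0$, Eq. (1) gives exactly

$$
F=\frac{\lambda_1^{\beta-1}}{\rho rhnn'}\Big[(1-\vartheta)u+\Lambda^\beta(\zeta'-\vartheta\Lambda\zeta)\Big]. \tag{9}
$$

Consequently,

$$
F^\top YLx=\frac{\lambda_1^{\beta-1}}{hnn'}\Big[(1-\vartheta)(1,q^\top)L\tilde x+(\zeta'-\vartheta\Lambda\zeta)^\top\Lambda^\beta V\tilde RL\tilde x\Big]. \tag{10}
$$

**Error estimates.** Set $S=\lambda_1^{\beta-1}V^\top\Lambda^\beta V$. For $k\ge\beta$,

$$
0\preceq\lambda_1^{\beta-1}V^\top\Lambda^kV\preceq\ell^{k-\beta}S. \tag{11}
$$

The slopes are bounded, and $n^2(1-\vartheta)=\zeta^\top\Lambda^2\zeta-\zeta^\top\Lambda\zeta'$. Thus Eq. (11) gives $\lambda_1^{\beta-1}(1-\vartheta)=O(\ell^{1-\beta}\mathcal E)$. The first term of Eq. (10) is therefore

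$$
O\big(\ell^{1-\beta}(\|L^\top e_1\|+\delta\|L\|)\,\mathcal E\big),
$$

which is within the error in Eq. (4) for both values of $\beta$. The term containing $\vartheta\Lambda\zeta$ is $O(\ell\|L\|\mathcal E)$, again by Eq. (11). What remains is

$$
\frac{(\xi'-\tilde c)^\top S\tilde RL\tilde x}{hh'nn'}=(\xi'-c)^\top SRL\tilde x+O(\delta\|L\|\mathcal E).
$$

Taking expectations proves Eq. (4).

Finally,

$$
\Pi C\Pi=\rho^2V\,\mathbb E\big[r^2(\xi-\tilde c)(\xi-\tilde c)^\top\big]V^\top\preceq O(s_1)\,VV^\top .
$$

Taking the trace against $\Lambda^\beta$ gives $\ell^\beta s_2\le O(s_1)\lambda_1^{1-\beta}\mathcal E$, which is Eq. (3). ∎

### A.2 Proof of Theorem 1

We first record tools shared by the collapse proofs. When training on $Dx$, we apply Lemma 1 to $Y=WD$ and the unscaled views. Since $\dot W=\mathbb E[Fx^\top]D$, every symmetric matrix $H$ satisfies

$$
\frac{d}{dt}\,\tfrac12\operatorname{tr}(WHW^\top)=J_Y(D^{-1}HD). \tag{12}
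$$

Taking $H=e_je_j^\top$ shows that, while $\delta\le\delta_0$,

$$
\frac{d}{dt}\|W_j\|^2=O(\mathcal E), \tag{13}
$$

with a constant independent of $D$. By homogeneity, rescaling $W(0)$ only rescales the solution and time.

**Lemma 2** (Integrability implies collapse). *Suppose that a maximal solution stays in a compact set on which $W_1\ne0$ and $\delta<\delta_0$, and that $\int\mathcal E\,dt<\infty$. Then it exists for all $t\geq 0$ and collapses.*

*Proof.* By Eq. (9), the vector field is continuous near the compact set, so the solution is global. By Eq. (12), every entry of $W^\top W$ has derivative $O(\mathcal E)$, where the constant may now depend on $D$. Hence $W^\top W$ converges to a nonzero matrix, and $s_1,s_2$ converge with $\lim s_1>0$. Eq. (3) and integrability force $\lim s_2=0$. As $D\Sigma D\succ0$, the limit of $W^\top W$ has rank one. ∎

For Theorem 1, take $D=I$. By Lyapunov's matrix theorem, there is $Q\succ0$ with $QB+B^\top Q=\mp2I$, where the upper sign applies in case (a). Let $\mathcal H=\frac12\operatorname{tr}(UQU^\top)$. For $L=\operatorname{diag}(0,Q)$ we have $L^\top e_1=0$ and $RLT=QB$. Thus

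$$
\dot{\mathcal H}=(\mp1+O(\omega))\,\mathcal E .
$$

Fix $\delta_1<\delta_0$ such that the $O(\omega)$ term has size at most $1/2$ for $\delta\le\delta_1$.

(a) Normalize $\|b(0)\|=1$. While $\delta<\delta_1$, the function $\mathcal H$ is nonincreasing and $\int\mathcal E\le2\mathcal H(0)$. Therefore $\|U\|=O(\|U(0)\|)$, and Eq. (13) gives $\|b\|^2=1+O(\|U(0)\|^2)$. For small $\|U(0)\|$, the solution never reaches $\delta=\delta_1$, and Lemma 2 applies.

(b) Collapse onto $e_1$ implies $\delta\to0$ and $\mathcal H\to0$. But $\mathcal H$ is then eventually nondecreasing, and it is positive whenever the rank is at least two. This is a contradiction. ∎

### A.3 Proof of Theorem 2

We construct a quadratic function of the weights that has size $O(\varepsilon)$ but decreases at a rate comparable to $\mathcal E$. Combining leading minors with separated scales is reminiscent of the Fisher–Fuller theorem [12], and the use of small cross terms is familiar from hypocoercivity [13].

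**Construction.** Since its leading minors are nonzero, $K$ factors as $K=K_-K_+$, with $K_-$ lower triangular, $K_+$ upper triangular, and both invertible. Define

$$
L_0=-K_+^\top K_-^{-1},\qquad L=\begin{pmatrix}0&0\\L_0&0\end{pmatrix}\in\mathbb R^{N\times N}.
$$

The first row and last column of $L$ vanish. Because $L_0$ is lower triangular, $L$ is strictly lower triangular. Moreover,

$$
RLT=L_0K=-K_+^\top K_+\preceq-2\kappa_1I
$$

for some $\kappa_1>0$.

Let $H$ be symmetric with zero diagonal and $H_{ij}=L_{ij}\,d_i/d_j$ for $i>j$. Then $H=O(\varepsilon)$. For $i>j$,

$$
(D^{-1}HD)_{ij}=L_{ij},\qquad (D^{-1}HD)_{ji}=L_{ij}\,(d_i/d_j)^2 .
$$

Hence $D^{-1}HD=L+O(\varepsilon^2)$. Put $\mathcal H=\frac12\operatorname{tr}(WHW^\top)$. Eqs. (4) and (12) give

$$
\dot{\mathcal H}\le\big(-2\kappa_1+O(\omega+\varepsilon^2)\big)\,\mathcal E. \tag{14}
$$

**Confinement.** Normalize $\|W(0)\|=1$ and take $\kappa\ge1$. Let $[0,t_*)$ be the maximal interval on which the solution exists and

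$$
\|W\|^2<2,\qquad \|W_1\|^2>\tfrac12\|W_1(0)\|^2 .
$$

On this interval, $\delta\le\varepsilon\|W\|/\|W_1\|\le2\sqrt\varepsilon$. For small $\varepsilon$, Eq. (14) therefore yields $\dot{\mathcal H}\le-\kappa_1\mathcal E$. Since $|\mathcal H|=O(\varepsilon)$, we obtain

$$
\int_0^{t_*}\mathcal E\,dt=O(\varepsilon).
$$

By Eq. (13), the left side of Eq. (5) is at most $\kappa_2\varepsilon$ on this interval, with $\kappa_2$ independent of $\kappa$. Choose $\kappa=\max(1,4\kappa_2)$ and require $\kappa_2\varepsilon_0\le1/2$. Then $\|W\|^2\le3/2$ and $\|W_1\|^2\ge\frac34\|W_1(0)\|^2$ throughout the interval. Neither defining inequality can fail, so Eq. (5) holds and Lemma 2 gives collapse.

For Gaussian weights, $\|W_1\|^2/\|W\|^2$ has the distribution $\mathrm{Beta}(M/2,\,M(N-1)/2)$. It is below $\kappa\varepsilon$ with probability $O(\varepsilon^{M/2})$. ∎

### A.4 Proof of Theorem 3

We use Bass's stabilization method [14]. Let

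$$
Q=2\int_0^\infty e^{-\tau(A+I)}ff^\top e^{-\tau(A+I)}\,d\tau .
$$

If $v^\top Qv=0$, then $v^\top A^kf=0$ for all $k$, so the spanning condition gives $Q\succ0$. Integrating the derivative of the integrand gives $(A+I)Q+Q(A+I)=2ff^\top$. Equivalently,

$$
\text{the symmetric part of } QA-ff^\top \text{ is } -Q. \tag{15}
$$

Set $g=m-Q^{-1}f$ and $H=[-\varepsilon g,\ I]^\top Q\,[-\varepsilon g,\ I]\succeq0$. Then

$$
D^{-1}HD=[-\varepsilon^2g,\ I]^\top Q\,[-g,\ I]=L+O(\varepsilon^2),\qquad L=[0,\ I]^\top Q\,[-g,\ I].
$$

Here $L^\top e_1=0$, and Eq. (2) gives $RLT=Q\big(A-(m-g)f^\top\big)=QA-ff^\top$. By Eqs. (4), (12) and (15), there are $\kappa_1>0$ and $\delta_1<\delta_0$ such that $\mathcal H=\frac12\operatorname{tr}(WHW^\top)$ satisfies $\dot{\mathcal H}\le-\kappa_1\mathcal E$ whenever $\delta\le\delta_1$ and $\varepsilon$ is small.

Normalize $\|b(0)\|=1$, and consider the maximal interval on which $\|b\|>1/2$ and $\delta<\delta_1$. Since $\mathcal H\ge0$, we have $\int\mathcal E=O(a^2+\varepsilon^2)$ there. By Eq. (13), the squared column norms change by $O(a^2+\varepsilon^2)$. Thus $\|U\|=O_a(1)$ and $\delta=\varepsilon\|U\|/\|b\|=O_a(\varepsilon)$, so the condition on $\delta$ cannot fail for small $\varepsilon$. If $a$ is a sufficiently small constant, then $\|b\|^2\ge1/2$ as well, and Lemma 2 applies.

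For $\beta=0$ and arbitrary $a$, we control $b$ differently. Let $v=(1,\varepsilon c)$, so that $Wv=b+O_a(\varepsilon)$. We have

$$
D^{-1}vv^\top D=\begin{pmatrix}1\\c\end{pmatrix}(1,\ \varepsilon^2c^\top),\qquad R\begin{pmatrix}1\\c\end{pmatrix}=0 .
$$

The main term in Eq. (4) vanishes, and hence $\frac d{dt}\|Wv\|^2=O(\omega\mathcal E)$. Its integral tends to zero with $\varepsilon$, uniformly over the interval and the allowed initializations. Therefore $\|b\|=1+o(1)$ throughout, and Lemma 2 applies again. ∎

### A.5 Proof of Proposition 1

Constants may now depend on $\gamma$, $M$ and $W(0)$. Let $\Omega=\|\bar W-W\|$. We work on the interval of Section A.3, with $\|W\|^2<2\|W(0)\|^2$ as its first condition. We also require $\Omega$ to be below a small constant that keeps the targets nonzero.

On this interval, $\delta=O(\varepsilon)$ and $\rho\asymp d_1\ge1/\varepsilon$. For both values of $\beta$, it follows that

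$$
\mu:=\lambda_1^{\beta-1}\ell^\beta=O(\varepsilon^{2\alpha}),\qquad \lambda_1^{\beta-1}\|\Lambda^\beta V\|\le\sqrt{\mu\mathcal E}.
$$

Let $p=Pz$, and let $\Pi_p$ project onto $p^\perp$. Then $F=P^\beta\Pi_p\hat z'/\|p\|$, where $\hat z'$ is the normalized target and $\|p\|\asymp\lambda_1\rho|r|$. Using $\bar W$ for the target changes $\hat z'$ by $O(\Omega)$. Since $\Pi_pu=-\Pi_p\Lambda\zeta$, Eq. (8) gives

$$
\Pi_pP^\beta=O(\lambda_1^\beta\ell^\beta),\qquad \Pi_pP^\beta Y=O\big(\rho\lambda_1^\beta\|\Lambda^\beta V\|\big).
$$

The second bound shows that $J_Y(L)$ changes by $O(\|L\|\Omega\sqrt{\mu\mathcal E})$. The first, together with Eq. (9), gives $\dot W=O(\sqrt{\mu\mathcal E}+\mu\Omega)$. For small $\varepsilon$, therefore,

$$
\frac d{dt}\Omega^2\le-2\gamma\Omega^2+2\Omega\|\dot W\|\le-\gamma\Omega^2+O(\varepsilon^{2\alpha}\mathcal E).
$$

Integrating from $\Omega(0)=0$ and applying Cauchy–Schwarz yields

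$$
\Omega(t)^2+\int_0^t\Omega^2+\int_0^t\Omega\sqrt{\mu\mathcal E}=O(\varepsilon^{2\alpha})\int_0^t\mathcal E .
$$

The new errors are absorbed in the integrated forms of Eqs. (13) and (14). As before, $\int\mathcal E=O(\varepsilon)$ and the squared column norms change by $O(\varepsilon)$. Also $\Omega=o(1)$, so the interval is infinite. The additional terms in the derivative of $W^\top W$ are integrable, and the proof of Lemma 2 gives collapse. ∎

### A.6 Proof of Theorem 4

**Prescribing the correlation matrix.** Let $\nu$ be a finitely supported law on vectors with nonzero first coordinate. For small $\varrho>0$, the matrix $\Sigma-\varrho^2\mathbb E_\nu[xx^\top]$ is positive definite. Applying its square root to a generic orthonormal basis, we can write it as $\frac1N\sum_{j=1}^Ny_jy_j^\top$, where every $y_j$ has nonzero first coordinate.

With probability $1-p$, take $\varrho x/\sqrt{1-p}$ with $x\sim\nu$. With probability $p$, take $y_j/\sqrt p$ with $j$ uniform. This law has correlation matrix exactly $\Sigma$. Its directions lie in a fixed finite set, and their distribution tends to that under $\nu$ as $p\to0$.

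**Part (a).** Choose coordinates in which $e_1$ is not an eigenvector of $\Sigma$. Then $c=\Sigma_{2:N,1}/\Sigma_{11}$ is nonzero and is determined by $\Sigma$. Choose $A_0\succ0$ with distinct eigenvalues and no eigenvector orthogonal to $c$. Construct $Q$ as in Section A.4 for the pair $(A_0,c)$, and set $k=Q^{-1}c$. By Eq. (15), all eigenvalues of $A_0-kc^\top$ have negative real part.

Choose $\nu$ with slopes of mean $hk$ and covariance $hA_0$, where $h>0$. As $p\to0$,

$$
B=\mathbb E[\xi\xi^\top]-mc^\top\longrightarrow h\big(A_0-kc^\top+hkk^\top\big).
$$

Taking first $h$ and then $p$ small makes Theorem 1(a) applicable.

**Part (b).** Choose coordinates in which $\Sigma$ is diagonal and $\Sigma_{11}\ne\Sigma_{22}$. Put $Z=W\Sigma^{1/2}$, $G=Z^\top Z$ and $y=\Sigma^{-1/2}x$. The eigenvalues of $G$ are $s_1,\dots,s_N$. Using $PZ=ZG^\alpha$, we obtain

$$
\dot Z=Z\,\mathbb E\left[\frac{G^{\alpha\beta}}{\sqrt{(y^\top G^{1+2\alpha}y)(y^\top Gy)}}\left(I-\frac{y^\top G^{1+\alpha}y}{y^\top G^{1+2\alpha}y}\,G^\alpha\right)yy^\top\right]\Sigma .
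$$

This preserves the rank of $Z$. It induces a smooth homogeneous vector field on positive definite matrices $G$, which vanishes on multiples of $I$. With $\theta=y/\|y\|$, its linearization at $I$ is

$$
\Delta\longmapsto X+X^\top,\qquad X=-\alpha\,\mathbb E\big[(I-\theta\theta^\top)\Delta\,\theta\theta^\top\big]\Sigma .
$$

Choose $\nu$ so that $\theta=(\cos\phi,\pm\sin\phi,0,\dots,0)$ with equal probabilities. For $\Delta=e_1e_2^\top+e_2e_1^\top$, the expectation under $\nu$ equals

$$
\cos2\phi\,\big(\cos^2\!\phi\;e_2e_1^\top-\sin^2\!\phi\;e_1e_2^\top\big).
$$

In the limit $p\to0$, this $\Delta$ is thus an eigenvector of the linearization, with eigenvalue

$$
-\alpha\cos2\phi\,\big(\Sigma_{11}\cos^2\phi-\Sigma_{22}\sin^2\phi\big).
$$

The eigenvalue is positive when $\tan^2\phi$ lies strictly between $1$ and $\Sigma_{11}/\Sigma_{22}$. An eigenvalue with positive real part persists for small $p>0$.

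After a time change, $\hat G=NG/\operatorname{tr}G$ follows a smooth autonomous equation. Its linearization at $I$ has the same nonzero eigenvalues. By the center-stable manifold theorem [15, Theorem III.7], all forward orbits that stay near $I$ lie in a $C^1$ submanifold of positive codimension. The points converging to $I$ lie in countably many backward images of this submanifold, and so form a null set. Its preimage is also null, because $W\mapsto\hat G$ is a submersion on matrices of rank $N$. ∎

### A.7 Proof of Theorem 5

**Part (a).** For white $\Sigma$ we have $c=0$. Hence $B=A+mm^\top\succ0$, and Theorem 1(b) applies.

**Part (b).** Repeat Section A.1 with $u$ the leading eigenvector of $\mathbb E[zz^\top/\|z\|^2]$. We still have $u=b/\|b\|+O(\delta)$ and $\ell=O(\delta^{2\alpha})$. In Eq. (7), the weight $r^2h$ is replaced by $\rho^2r^2h/\|z\|^2=1+O(\delta)$, so $\tilde c=m+O(\delta)$. The rest of the proof of Eq. (4) is unchanged, with $m$ in place of $c$. This makes $B=A$, and the proof of Theorem 1(b) applies.

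**Part (c).** We use a potential and the Łojasiewicz inequality, a strategy applied to a different predictor in [8]. Let $\Gamma=\mathbb E[x'x^\top]$. The flow is $\dot W=-P^\beta\nabla\Phi$, where

$$
\Phi(W)=-\tfrac12\operatorname{tr}(W\Gamma W^\top)+\frac{\operatorname{tr}C^{1+\alpha}}{2(1+\alpha)} .
$$

Suppose that $W^\top W\to v_*v_*^\top\ne0$. For large $t$, let $u$ be the leading eigenvector of $C$, and write $W=uv^\top+W_\perp$ with $u^\top W_\perp=0$. Then $W_\perp\to0$ and, with a suitable choice of sign, $v\to v_*$. The eigenvector equation gives $W_\perp\Sigma v=0$. Hence

$$
\Phi(W)=\psi(v)+\Phi(W_\perp),\qquad \psi(v)=-\tfrac12v^\top\Gamma v+\frac{(v^\top\Sigma v)^{1+\alpha}}{2(1+\alpha)} .
$$

Since $\Gamma\succ0$, we have $\Phi(W_\perp)\le0$ for large $t$. Put

$$
g=\nabla\psi(v)=\lambda_1\Sigma v-\Gamma v=(\nabla\Phi)^\top u .
$$

*Step 1: $\|g\|$ is integrable.* The function $\Psi=\Phi(W)-\psi(v_*)$ decreases to zero, with $\dot\Psi\le-\lambda_1^\beta\|g\|^2$. The function $\psi$ is analytic near $v_*$. The Łojasiewicz inequality [16] therefore provides $\sigma\in(0,1)$ such that

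$$
|\psi(v)-\psi(v_*)|^\sigma=O(\|\nabla\psi(v)\|)
$$

near $v_*$. As $0\le\Psi\le\psi(v)-\psi(v_*)$, we get $\Psi^\sigma=O(\|g\|)$. While $\Psi>0$, this gives $\|g\|=O\big(-\frac d{dt}\Psi^{1-\sigma}\big)$. If $\Psi$ reaches zero, then $g$ vanishes from that time on. In either case, $\int^\infty\|g\|\,dt<\infty$.

*Step 2: the second singular value cannot vanish.* Let

$$
\mathcal N=\tfrac12\big(\|W\|^4-\|W^\top W\|^2\big).
$$

This is the sum of pairwise products of the squared singular values of $W$. It is positive and tends to zero. For large $t$, we also have $\|W_\perp\|^2=O(s_2)=O(\mathcal N)$.

The gradient is $\nabla\mathcal N=2W(\|W\|^2I-W^\top W)$. With $\Pi=I-uu^\top$, its two components are

$$
u^\top\nabla\mathcal N=O(\|W_\perp\|^2),\qquad \Pi\nabla\mathcal N=2W_\perp\big(\|v\|^2I-vv^\top+O(\|W_\perp\|^2)\big).
$$

The corresponding components of the velocity are

$$
u^\top\dot W=-\lambda_1^\beta g^\top,\qquad \Pi\dot W=P^\beta W_\perp\Gamma-P^{1+\beta}W_\perp\Sigma .
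$$

Let $S_\perp=W_\perp^\top P^\beta W_\perp$. Since $W_\perp^\top P^{1+\beta}W_\perp\preceq\lambda_2S_\perp$ and $\lambda_2\to0$, we obtain

$$
\dot{\mathcal N}=2\|v\|^2\operatorname{tr}(S_\perp\Gamma)-2v^\top S_\perp\Gamma v+o(\operatorname{tr}S_\perp)+O(\|g\|\,\|W_\perp\|^2).
$$

The first term dominates the third because $\Gamma\succ0$. The identity $W_\perp\Sigma v=0$ gives $W_\perp\Gamma v=-W_\perp g$, so the second term is $O(\|g\|\,\|W_\perp\|^2)$. Thus $\frac d{dt}\log\mathcal N\ge-O(\|g\|)$ for large $t$. By Step 1, $\mathcal N$ stays bounded away from zero, which is a contradiction. ∎
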